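# Learning Quadratic Classifiers under Adversarial Perturbation: The Price Is a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic classifiers can be learned from clean data by linear programming, but finding one that resists adversarial perturbations is computationally hard. Suppose that some quadratic classifier is correct within distance $r$ of every data point. For $\ell_\infty$ perturbations in dimension $d$, the best known efficient learner guarantees robustness at radius $r/O(\sqrt{\log d})$, and a loss that grows with $d$ is unavoidable if the output must be quadratic. In this paper we allow any efficiently computable output. We introduce the "gradient-margin" (GM) classifier, which is trained and evaluated by convex programming, and prove that it is robust at radius $r/2$ for every norm, dimension and distribution. Assuming one-way functions, we prove that the factor $2$ is optimal among guarantees that hold for all norms. We also show that a constant factor larger than $1$ is necessary for $\ell_\infty$ itself.

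## I. Introduction

Classifiers that are accurate on clean data can often be misled by small changes to their input [1]. The standard remedy is to minimize the worst-case loss over the allowed perturbations [2]. For linear models the worst perturbation has a closed form, while for most nonlinear models it is intractable to compute. It is therefore important to understand how much robustness must be given up in order to learn efficiently.

Awasthi, Dutta and Vijayaraghavan [3] made this question quantitative. A learner has *price* $\alpha$ if it attains robustness at radius $r/\alpha$ whenever some classifier in the target class attains it at radius $r$. Linear classifiers can be learned at price $1$. For quadratic classifiers and $\ell_\infty$ perturbations, [3] obtains price $O(\sqrt{\log d})$ and rules out price $o(\log^c d)$, for some $c>0$, using the hardness of approximating quadratic programs.

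That lower bound concerns *proper* learners, whose output is again a quadratic classifier. Improper learners are known to be statistically more powerful in robust learning [4]. However, general constructions such as [4], [5] call a robust empirical risk minimizer, which is the intractable step here. Lower bounds against arbitrary outputs appear in [6], [7], but they use classes built for the purpose and, as noted in [3], [8], do not address natural ones. Thus the price of learning quadratic classifiers under $\ell_\infty$ perturbations was only known to lie between $1$ and $O(\sqrt{\log d})$.

In this paper we show that this price is a constant, and that it exceeds $1$ if one-way functions exist. Over general norms we determine it exactly: price $2$ is achievable, and no smaller constant is. In particular, the dependence on the dimension in [3] is entirely a cost of proper learning.

We are not aware of an earlier dimension-free upper bound for this problem, or of an earlier lower bound for it that allows arbitrary outputs. Several ingredients have precedents. Our training constraints extend those of robust linear classification [9], [10], and the ratio of a score to its gradient norm is a familiar heuristic for the margin [11]. Our prediction rule searches the neighborhood of its input, as does the reduction of Tramèr [12] from classification to detection. That search is inefficient in general, whereas ours is convex. The lower bound uses perturbations that exist but are cryptographically hard to find, an idea that appears in [13].

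Section II fixes notation and recalls the linear case, and Section III defines the learning problem. The results are stated in Section IV and proved in Sections V, VI and VII.

## II. Preliminaries

### A. Notations

Perturbations are measured in a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. A norm is *polyhedral* if its unit ball is given as $\{z:\exists w,\ Pz+P'w\le q\}$ with rational $P,P',q$. For an integer $B$ dividing $d$, the *block norm* $\|z\|_{[B]}$ splits $z$ into consecutive blocks of length $B$ and takes the largest $\ell_1$ norm of a block. It has a polyhedral description of polynomial size, and $B=1$ gives $\ell_\infty$.

A *quadratic* is a real polynomial $f$ of degree at most two, and $\|f\|_2$ is the Euclidean norm of its $\Delta=\binom{d+2}{2}$ coefficients. Its classifier is $\mathrm{Sign}(f)$, with $\mathrm{Sign}(0)=1$. In subscripts we abbreviate $\pm1$ to $\pm$. A function of $\lambda$ is *negligible* if it is $\lambda^{-\omega(1)}$.

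### B. Background: robust linear classification

If $f$ is affine and $y\in\{\pm1\}$, then
$$\min_{\|z\|\le r}yf(x+z)=yf(x)-r\|\nabla f\|_* .$$
A robust separator can therefore be found by minimizing a norm of $f$ subject to the convex constraints $y_if(x_i)\ge1+r\|\nabla f\|_*$. For linear $f$ and the Euclidean norm, this is the robust max-margin classifier of Salehi and Hassibi [9]. Related programs and learning guarantees appear in [3], [10], [14]. For a quadratic $f$ the identity fails, and computing its left side is NP-hard for $\ell_\infty$.

## III. Quadratic Classification with Adversarial Perturbation

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{\pm1\}$. The robust error of a classifier $h$ at radius $r$ is
$$\mathrm{err}_r(h)=\Pr_{(x,y)\sim\mathcal D}\big[\exists z:\ \|z\|\le r,\ h(x+z)\ne y\big].$$
We call $\mathcal D$ *$r$-realizable* if $\mathrm{err}_r(\mathrm{Sign}(f^\star))=0$ for some quadratic $f^\star$. No margin condition or other distributional assumption is made. In statements about running time, all inputs are rational.

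**Definition 1.** A learner has *price* $\alpha\ge1$ if, given $r,\epsilon,\delta$ and independent examples from any $r$-realizable distribution, it outputs with probability at least $1-\delta$ a classifier $h$ with $\mathrm{err}_{r/\alpha}(h)\le\epsilon$. It is *efficient* if training and the evaluation of $h$ both take time polynomial in $d$, $1/\epsilon$, $1/\delta$ and the bit lengths of the points, the radius and the description of the norm.

This is the definition of [3], except that $h$ need not be a quadratic classifier.

## IV. Main Results

In Section IV-A we define the GM classifier and show that it has price $2$. In Section IV-B we state the lower bounds.

### A. Gradient-margin (GM) Classifier

Put $\rho=r/2$. Given examples $(x_i,y_i)$, we solve the following convex program over quadratics:
$$\hat f=\arg\min_f\ \|f\|_2^2\quad\text{s.t.}\quad y_if(x_i)\ge1+\rho\|\nabla f(x_i)\|_*,\quad 1\le i\le n.\tag{1}$$
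To a quadratic $f$ we associate the classifier $h_f:\mathbb R^d\to\{\pm1\}$ given by
$$h_f(u)=+1\iff\max_{\|z\|\le\rho}\Big\{2f(u)+\nabla f(u)^Tz-\rho\|\nabla f(u+z)\|_*\Big\}>0.\tag{2}$$
Since $\nabla f$ is affine, the objective in (2) is concave in $z$. The **GM classifier** is $h_{\hat f}$.

The target $f^\star$ need not satisfy the constraints of (1) at any scale, because it may owe its robustness to curvature. The following lemma shows that one shift of its constant term corrects this at all points simultaneously.

**Lemma 1.** *If $\mathcal D$ is $r$-realizable, then (1) is feasible with probability one.*

*Proof.* Write $f^\star(x+z)=f^\star(x)+\nabla f^\star(x)^Tz+A(z)$, where the quadratic form $A$ does not depend on $x$. Let
$$M_y=\max_{\|z\|\le r}yA(z),\qquad f=f^\star+\tfrac12(M_+-M_-).$$
Suppose that $\mathrm{Sign}(f^\star)=y$ on the ball of radius $r$ around $x$. Choosing $z$ with $y\nabla f^\star(x)^Tz=-r\|\nabla f^\star(x)\|_*$ gives
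$$yf^\star(x)+M_y\ge r\|\nabla f^\star(x)\|_*.$$
Next choose $z$ with $yA(z)=-M_{-y}$. Replacing $z$ by $-z$ if needed, we have $y\nabla f^\star(x)^Tz\le0$, and so
$$yf^\star(x)-M_{-y}\ge0.$$
The average of the two inequalities is $yf(x)\ge\rho\|\nabla f(x)\|_*$, and it is strict when $y=-1$. On a finite sample, adding a small positive constant to $f$ makes all these inequalities strict. A large multiple of the result is feasible. ∎

The constraints of (1) do not make $\mathrm{Sign}(\hat f)$ robust, since they ignore the second-order term. They do make the rule (2) robust, at the full radius $\rho$.

**Lemma 2.** *Let $f$ be any quadratic. If $yf(x)>\rho\|\nabla f(x)\|_*$, then $h_f(u)=y$ for every $u$ with $\|u-x\|\le\rho$.*

*Proof.* Put $z=x-u$. The trapezoid rule is exact for affine integrands, so $f(x)-f(u)=\frac12(\nabla f(x)+\nabla f(u))^Tz$. Hence
$$y\big(2f(u)+\nabla f(u)^Tz\big)=y\big(2f(x)-\nabla f(x)^Tz\big)>\rho\|\nabla f(x)\|_*.\tag{3}$$
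If $y=+1$, this says that the objective in (2) is positive at $z$.

Let $y=-1$ and $\|z'\|\le\rho$. The Hessian of $f$ is constant and symmetric, which gives
$$\nabla f(u)^T(z'-z)=\nabla f(u+z)^Tz'-\nabla f(u+z')^Tz\le\rho\|\nabla f(x)\|_*+\rho\|\nabla f(u+z')\|_*.$$
By (3), $2f(u)+\nabla f(u)^Tz<-\rho\|\nabla f(x)\|_*$. Adding the two inequalities shows that the objective in (2) is negative at $z'$. ∎

**Theorem 1.** *Let $\|\cdot\|$ be any norm, let $\mathcal D$ be $r$-realizable, and let $\epsilon,\delta\in(0,1/2)$. With*
$$n=O\!\left(\frac{d^2\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right)$$
*examples, the GM classifier satisfies $\mathrm{err}_{r/2}(h_{\hat f})\le\epsilon$ with probability at least $1-\delta$. For every polyhedral norm, including $\ell_\infty$, it is an efficient learner of price $2$.*

**Remark 1.** For fixed rational $p\in(1,\infty)$ and $\eta>0$, the theorem gives an efficient learner of price $2(1+\eta)$ for $\ell_p$. Take an even, convex, rational piecewise linear function $\psi$ with $\mathrm{poly}(d/\eta)$ pieces and $|t|^p-\eta/d\le\psi(t)\le|t|^p$ on $[-1,1]$. The polytope $\{z\in[-1,1]^d:\sum_i\psi(z_i)\le1\}$ lies between the $\ell_p$ balls of radii $1$ and $1+\eta$. Apply the theorem to its norm at radius $r/(1+\eta)$.

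### B. Optimality of the Factor Two

Our lower bounds need only the basic assumption of cryptography.

**Assumption 1.** One-way functions exist.

By [15], there is then a polynomial-time map $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ such that no probabilistic polynomial-time algorithm distinguishes its outputs on polynomially many independent uniform seeds from uniform strings with non-negligible advantage. We fix such a $G$. The geometric part of the argument is captured by the following definition.

**Definition 2.** A *$\kappa$-gadget of block length $B$* consists of the following rational data, computable in time $\mathrm{poly}(\lambda)$:

- coordinate spaces $H_+,H_-$, each with an inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|_H$;
- linear maps $L_\pm:\mathbb R^m\to H_\pm$, where $B$ divides $m$;
- a unit vector $\sigma_y\in H_y$, computed from a sign $y$, strings $c_+,c_-\in\{0,1\}^{2\lambda}$, and a seed $w_y$ with $G(w_y)=c_y$.

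They must satisfy three conditions.

(i) $\|L_\pm z\|_H\le1$ whenever $\|z\|_{[B]}\le1$.

(ii) If $c_+=G(w_+)$ and $c_-=G(w_-)$, then some $e\in\{0,\pm1\}^m$ with $\|e\|_{[B]}\le1$ has $L_+e=\sigma_+$ and $L_-e=\sigma_-$.

(iii) If $c_y=G(w_y)$ and $c_{-y}$ is outside the image of $G$, then
$$|\langle\sigma_y,L_yz\rangle|+\|L_{-y}z\|_H\le\kappa\quad\text{whenever }\|z\|_{[B]}\le1.\tag{4}$$

Thus the left side of (4) reaches $2$ when $c_{-y}$ has a seed, and stays at most $\kappa$ when it has none.

**Lemma 3.** *(a) For every $\kappa>1$ there is a $\kappa$-gadget of some constant block length $B$. (b) For some constant $\kappa\in(1,2)$ there is a $\kappa$-gadget of block length $1$.*

**Theorem 2.** *Under Assumption 1, the following hold, even for $\epsilon=\delta=1/10$.*

*(a) For every $\alpha<2$ there is a constant $B$ such that no efficient learner has price $\alpha$ for the norm $\|\cdot\|_{[B]}$.*

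*(b) There is a constant $\alpha_0>1$ such that no efficient learner has price $\alpha_0$ for $\ell_\infty$.*

**Remark 2.** Theorems 1 and 2(a) show that the optimal price over polyhedral norms is exactly $2$. For $\ell_\infty$ alone they place it in $[\alpha_0,2]$, and we do not determine its exact value.

**Remark 3.** The transition at $2$ is abrupt. On the distributions of Section VII, the expected robust error of any efficient learner at radius $r/\alpha$ is at least $1/2-o(1)$. At radius $r/2$, the GM classifier has arbitrarily small robust error on the same distributions.

## V. Proof of Theorem 1

We use the Helly argument for sampled convex programs [16], followed by sample compression [17]. For $I\subseteq[n]$, let $f_I$ solve (1) with only the constraints in $I$. It exists by Lemma 1 and is unique by strict convexity.

Consider the $n$ constraint sets together with the open ball $\{f:\|f\|_2<\|\hat f\|_2\}$. These convex subsets of $\mathbb R^\Delta$ have empty intersection. By Helly's theorem, so does a subfamily of at most $\Delta+1$ of them. The subfamily includes the ball, because $\hat f$ satisfies every constraint. Therefore $\hat f=f_I$ for some $I$ with $|I|\le\Delta$.

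Call $f$ *bad* if $\Pr_{\mathcal D}[yf(x)\le\rho\|\nabla f(x)\|_*]>\epsilon$. For fixed $I$, the examples outside $I$ are independent of $f_I$. The probability that $f_I$ is bad and satisfies all their constraints is thus at most $(1-\epsilon)^{n-|I|}$. For $n\ge\Delta$, a union bound gives
$$\Pr[\hat f\text{ is bad}]\le(en/\Delta)^\Delta\exp(-\epsilon(n-\Delta)),$$
which is at most $\delta$ for the stated $n$. If $\hat f$ is not bad, Lemma 2 gives $\mathrm{err}_\rho(h_{\hat f})\le\epsilon$.

For a polyhedral norm, linear programming duality shows that $\|v\|_*\le t$ if and only if some $\mu\ge0$ satisfies $P^T\mu=v$, $P'^T\mu=0$ and $q^T\mu\le t$. Hence (2) is a linear program, and (1) is a convex quadratic program with linear constraints. Both have polynomial size and can be solved exactly in polynomial time [18]. ∎

## VI. Proof of Lemma 3

We use two known results.

**Lemma 4** (PCPs of proximity [19], [20]). *There are a constant $g_0>0$ and a polynomial-time algorithm that maps a satisfiable circuit $C(a)$ to a 3CNF formula $\varphi(a,\pi)$ with the following properties. If $C(a)=1$, then a $\pi$ satisfying $\varphi(a,\cdot)$ can be computed from $a$ in polynomial time. For all $(a,\pi)$, the fraction of violated clauses is at least $g_0$ times the relative Hamming distance from $a$ to $C^{-1}(1)$.*

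**Lemma 5** (Parallel repetition [21]). *For every $v<1$ and $s$ there is $\omega<1$ with the following property. If a two-player one-round game has value at most $v$ and answer sets of size at most $s$, then its $k$-fold parallel repetition has value at most $\omega^k$.*

Let $\mathrm{Enc}$ be an efficiently computable binary code of constant rate and constant relative distance [22]. Apply Lemma 4 to the circuit that accepts $(a,w)$ when $a=\mathrm{Enc}(G(w))$. We call the variables in $a$ the *input variables*. We obtain a formula $\varphi$ with $J$ clauses, each on three distinct variables after padding, and a constant $g\in(0,1)$ such that:

- from a seed $w$ we can compute a satisfying assignment whose input part is $\mathrm{Enc}(G(w))$, which we call the *honest* assignment;
- if $c$ is outside the image of $G$, every assignment with input part $\mathrm{Enc}(c)$ violates at least $gJ$ clauses.

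We use two copies $\varphi^+,\varphi^-$ on disjoint variables, one for each of $c_+,c_-$.

### A. Large blocks

We view a repeated game as a linear operator, as in [23], and leave most questions uninformative, in the spirit of [24]. Let $\eta=(\kappa-1)/3$. Choose a rational $\beta\in(0,1/2)$ with $\sqrt{2\beta}\le\eta$, and then an integer $\ell$ with $(1-\beta)^\ell\le\eta$. A constant $k>\ell$ is chosen at the end.

There is one block for each tuple of clauses $j=(j_1,\dots,j_k)\in[J]^k$. Its coordinates are indexed by *labels* $a=(a_i^+,a_i^-)_{i\le k}$, where $a_i^\pm$ is a satisfying assignment to the three variables of clause $j_i$ of $\varphi^\pm$. Thus $B=49^k$.

Draw $j$ uniformly, and then draw a *question* $q=(q_1,\dots,q_k)$ with independent entries according to the following table. The table also defines the answer $b_y(j,a,q)$ of a label on side $y$, entry by entry.

| Probability | Entry $q_i$ | Answer on side $y$ |
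|---|---|---|
| $1-2\beta$ | blank | empty |
| $\beta$ | a uniform variable of clause $j_i$ | its value in $a_i^y$ |
| $\beta$ | the clause index $j_i$ | the values of the input variables in $a_i^{-y}$ |

Let $H_y$ consist of the functions of a question and an answer, with $\langle u,v\rangle=\mathbb E_q\sum_bu(q,b)v(q,b)$. Define
$$(L_yz)(q,b)=\mathbb E\Big[\sum_{a:\ b_y(j,a,q)=b}z(j,a)\ \Big|\ q\Big].$$
The *honest answer* to $q$ on side $y$ reads variable entries from the honest assignment for $w_y$, and clause entries from $\mathrm{Enc}(c_{-y})$. Let $\sigma_y(q,\cdot)$ be its indicator. This is a unit vector, and computing it requires no seed for $c_{-y}$.

If $\|z\|_{[B]}\le1$, then $\sum_b|(L_yz)(q,b)|\le1$ for every $q$, which gives (i). For (ii), let $e$ select in each block the label given by the two honest assignments.

We turn to (iii). The entries of $L_\pm$ and $\sigma_y$ are nonnegative, so we may assume $z\ge0$. Let $W(j,a)$ be the set of positions $i$ at which $a_i^{-y}$ disagrees with $\mathrm{Enc}(c_{-y})$ on an input variable. Write $z=z'+z''$, where $z'$ keeps the coordinates with $|W(j,a)|\le\ell$. Put $t=\mathbb E_j\sum_az'(j,a)$. We bound three terms.

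First, a label answers honestly on side $y$ only if no position in $W(j,a)$ receives a clause index. Therefore
$$0\le\langle\sigma_y,L_yz\rangle\le\mathbb E_j\sum_az(j,a)(1-\beta)^{|W(j,a)|}\le t+\eta.\tag{5}$$

Second, let $\mu(j)=\sum_az''(j,a)$. Then $0\le\mu\le1$ and $\mathbb E\mu\le1-t$. Let $I$ be the set of non-blank positions, which is independent of $j$. The question is a function of $I$, of $j_I$ and of randomness independent of $j$. Let $\mu=\sum_{S\subseteq[k]}\mu_S$ be the orthogonal (Efron–Stein) decomposition of $\mu$. By Jensen's inequality,
$$\|L_{-y}z''\|_H^2\le\mathbb E\big[\mathbb E[\mu\mid q]^2\big]\le\mathbb E\big[\mathbb E[\mu\mid I,j_I]^2\big]=\sum_S(2\beta)^{|S|}\,\mathbb E\mu_S^2\le(\mathbb E\mu)^2+2\beta.$$
Consequently,
$$\|L_{-y}z''\|_H\le1-t+\eta.\tag{6}$$

Third, consider the following game. One player receives $j_1$ and assigns the variables of that clause. The other receives $q_1$ and returns a bit. They win if the assignment satisfies the clause, agrees with $\mathrm{Enc}(c_{-y})$, and agrees with the bit whenever $q_1$ is a variable.

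The second player loses nothing by answering input variables according to $\mathrm{Enc}(c_{-y})$. That player's answers then form an assignment violating at least $gJ$ clauses, so the game has value at most $1-\beta g/3$. Let $\omega<1$ be given by Lemma 5. It depends on neither $k$ nor $\lambda$.

Fix $W\subseteq[k]$ with $|W|\le\ell$. Let $z^W$ keep the coordinates of $z$ with $W(j,a)=W$, and put $u=L_{-y}z^W$. Since $u\ge0$ and $\sum_bu(q,b)\le1$, we have $\|u\|_H^2\le\mathbb E_q\max_bu(q,b)$.

Let the first player draw label $a$ with probability $z^W(j,a)$ and play $a^{-y}$, playing arbitrarily with the remaining probability. Let the second play the bits of an answer $b$ that maximizes $u(q,b)$. With probability $\mathbb E_q\max_bu(q,b)$, a label is drawn and its answer on side $-y$ equals $b$. The players then win at every position outside $W$. The questions in $W$ can be generated from shared randomness, which does not increase the value of a game. Hence $\|u\|_H^2\le\omega^{k-\ell}$. Summing over $W$,
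$$\|L_{-y}z'\|_H\le(k+1)^\ell\omega^{(k-\ell)/2}\le\eta\tag{7}$$
for a sufficiently large constant $k$. The bounds (5), (6) and (7) add up to $1+3\eta=\kappa$, which proves part (a).

### B. Blocks of length one

For a clause, let $s_1,s_2,s_3\in\{0,1\}$ indicate which of its literals are false, and let $s_4$ be an auxiliary bit. We use the standard penalty
$$s_1s_2+s_1s_3+s_2s_3+s_4(1-s_1-s_2-s_3),$$
whose minimum over $s_4\in\{0,1\}$ is $s_1s_2s_3$. Give each of $\varphi^\pm$ one *reference* variable $t_0\in\{\pm1\}$. Represent each of its other variables, including the auxiliary bits, by $t_i\in\{\pm1\}$, with truth meaning $t_it_0=1$. Using $t_0^2=1$, the penalty becomes a constant plus a combination of products of two distinct variables, with bounded coefficients.

Each clause now involves five variables. Give it five coordinates of its own, one for each of these variables, so that $m=10J$. The coordinates of input and reference variables are called *pinned*. Let $L_yz$ be the restriction of $z$ to all coordinates of $\varphi^y$ and the pinned coordinates of $\varphi^{-y}$. Its length $N$ is the same for both signs and lies in $[5J,10J]$.

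We define a quadratic form $\Pi_y(z)$, depending only on $L_yz$, as follows. Average the penalties over the clauses of $\varphi^y$, substitute for each variable the mean of all its coordinates, and multiply the constant term by $\|L_yz\|_2^2/N$. A variable has one coordinate for each clause in which it occurs. Jensen's inequality therefore gives $|\Pi_y(z)|\le C\|L_yz\|_2^2/N$ for an absolute constant $C\ge1$. Equip $H_y=\mathbb R^N$ with the norm
$$\|L_yz\|_H^2=\frac{\|L_yz\|_2^2}{N}-\frac{\Pi_y(z)}{2C}.$$
It satisfies
$$\frac{\|v\|_2^2}{2N}\le\|v\|_H^2\le\frac{3\|v\|_2^2}{2N}.\tag{8}$$

If $z\in\{\pm1\}^m$, then $\Pi_y(z)$ is the expected average penalty when each variable independently copies one of its coordinates at random. In particular $\Pi_y(z)\ge0$, so $\|L_yz\|_H\le1$. By convexity this holds on the whole cube, which gives (i).

Let $\sigma_y$ contain the honest assignment for $w_y$ with optimal auxiliary bits, the input $\mathrm{Enc}(c_{-y})$ for $\varphi^{-y}$, and the value $1$ for both reference variables. Its penalty is zero, so it is a unit vector. Combining the two honest assignments gives (ii).

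The left side of (4) is convex and even in $z$. For (iii) it thus suffices to consider $z\in\{\pm1\}^m$ with $\langle\sigma_y,L_yz\rangle=1-\theta$, where $\theta\in[0,1]$. Then $\|L_yz-\sigma_y\|_H^2\le2\theta$. Let $\tilde z$ be $z$ with the pinned coordinates of $\varphi^{-y}$ reset to their values in $\sigma_y$. Applying (8) twice gives
$$\|z-\tilde z\|_2^2\le4\theta N,\qquad\|L_{-y}(z-\tilde z)\|_H^2\le6\theta.$$
Since $c_{-y}$ is outside the image of $G$, we have $\Pi_{-y}(\tilde z)\ge g$. Hence $\|L_{-y}\tilde z\|_H\le1-\gamma$, where $\gamma=g/(4C)$. The left side of (4) is therefore at most
$$1-\theta+\min\big\{1,\ 1-\gamma+\sqrt{6\theta}\big\}.$$
If $\theta\ge\gamma^2/24$, this is at most $2-\gamma^2/24$. Otherwise it is at most $2-\gamma/2$. Part (b) follows with $\kappa=2-\gamma^2/24$. ∎

## VII. Proof of Theorem 2

By Lemma 3, it suffices to show that a $\kappa$-gadget of block length $B$, with $\kappa\in(1,2)$, rules out every price $\alpha<2/\kappa$ for $\|\cdot\|_{[B]}$. Fix a rational $r$ with $\alpha/2\le r<1/\kappa$. A learner of price $\alpha$ must then be robust at radius $1/2$. Put
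$$\tau=\frac{1-\kappa r}{3},\qquad\nu=\Big\lceil\frac{10\lambda}{\tau^2}\Big\rceil,\qquad R=\lambda^2\nu^2m.$$

**Cells.** A *cell* is a vector $(\xi,v_+,v_-)\in\mathbb R^m\times H_+\times H_-$, padded with zeros to a whole number of blocks. Define
$$u_+=L_+\xi+v_+/M,\qquad u_-=-L_-\xi+v_-/M,\qquad F=\|u_+\|_H^2-\|u_-\|_H^2.$$
Here $M$ is an integer of polynomial bit length such that $\|v/M\|_H\le\tau$ whenever $\|v\|_\infty\le1$. The function $F$ is a quadratic in the cell, and the cell is determined by $(\xi,u_+,u_-)$.

We use three kinds of random cells. Each uses fresh strings $c_\pm$ and an independent $\xi$ uniform on $\{0,\frac12,\dots,\frac{R-1}2\}^m$.

- An *open cell of sign $y$* has $c_\pm=G(w_\pm)$ for independent uniform seeds, with $u_y=\sigma_y$ and $u_{-y}=0$.
- A *sealed cell of sign $y$* is generated in the same way, except that $c_{-y}$ is uniform.
- A *neutral cell* has $c_\pm=G(w_\pm)$ for independent uniform seeds, with $u_\pm=\sigma_\pm/2$.

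Take a sealed cell of sign $y$ whose string $c_{-y}$ is outside the image of $G$. After any perturbation of norm at most $r$, condition (iii) gives
$$\|u_y\|_H-\|u_{-y}\|_H\ge\langle\sigma_y,u_y\rangle-\|u_{-y}\|_H\ge1-\kappa r-2\tau=\tau.$$
By (i), both norms are at most $3$. Thus the perturbed cell satisfies
$$\tau^2\le yF\le9.\tag{9}$$

An open cell of sign $y$ behaves differently. By (ii), replacing $\xi$ by $\xi-ye/2$ is a perturbation of norm at most $1/2$ that results in $u_\pm=\sigma_\pm/2$. Each entry of $\xi$ moves by at most one grid step. The perturbed cell is therefore within total variation distance $m/R$ of a neutral cell.

**The distribution.** An example consists of $\nu$ groups of $\lambda\nu$ cells each. Its dimension and bit length are polynomial in $\lambda$. A secret $s\in[\lambda\nu]^\nu$ selects one cell in each group. To generate an example, draw its label $y$ and a tuple $s'\in[\lambda\nu]^\nu$ uniformly. In group $i$:

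- cell $s_i'$ has sign $-y$, and all other cells have sign $y$;
- cell $s_i$ is sealed, and all other cells are open.

Let $\mathcal E$ be the event that fewer than $\lambda$ groups have $s_i=s_i'$ and that the uniform strings of all sealed cells lie outside the image of $G$. It fails with probability at most $\binom\nu\lambda(\lambda\nu)^{-\lambda}+\nu2^{-\lambda}$, which is negligible. Let $\mathcal D_s$ be the law of an example conditioned on $\mathcal E$.

Let $f_s$ be the sum of $F$ over the $\nu$ cells selected by $s$. By (9), on the support of $\mathcal D_s$ and for all $\|z\|_{[B]}\le r$,
$$yf_s(x+z)\ge(\nu-\lambda)\tau^2-9\lambda>0.$$
Hence $\mathcal D_s$ is $r$-realizable.

**The attack.** Draw $s$ uniformly and run the learner on $\mathcal D_s$ with $\epsilon=\delta=1/10$. Then draw a test example, with label $y$ and tuple $s'$. In each group $i$, apply the perturbation $\xi\mapsto\xi-ye/2$ to every cell other than $s_i$ and $s_i'$. These cells are all open and of sign $y$. They occupy disjoint blocks, so the whole perturbation has norm at most $1/2$. A learner of price $\alpha$ therefore labels the perturbed point correctly with probability at least $4/5$.

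We now modify this experiment in three steps. Throughout, the learner and its classifier are stopped at their polynomial time bounds.

1. Remove the conditioning on $\mathcal E$ from all examples. This changes the success probability negligibly.
2. Replace the perturbed test cells by neutral cells. This changes it by at most $\lambda\nu^2m/R=1/\lambda$.
3. Replace every remaining open cell, in the training set and in the test point, by a sealed cell of the same sign.

A cell of sign $b$ can be generated from the string $c_{-b}$ without knowing a seed for it. The rest of the experiment, including the choice of $s$, runs in polynomial time. If step 3 changed the success probability non-negligibly, the experiment would therefore distinguish outputs of $G$ from uniform strings.

In the final experiment every training cell is sealed, so the training set is independent of $s$ and of the test example. With probability at least $1-1/\lambda$, the test example has $s_i\ne s_i'$ for all $i$. Condition on this event. Group $i$ of the test point then has a sealed cell of sign $y$ at $s_i$, a sealed cell of sign $-y$ at $s_i'$, and neutral cells elsewhere.

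The map $(s,s',y)\mapsto(s',s,-y)$ preserves the law of this triple and leaves the conditional law of the test point unchanged. Thus $y$ is uniform given the training set and the test point, and it is predicted with probability at most $1/2$.

The success probability in the original experiment is therefore at most $1/2+2/\lambda$ plus a negligible term. For large $\lambda$ this is less than $4/5$, a contradiction. ∎

## References

[1] C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.

[2] A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

[3] P. Awasthi, A. Dutta and A. Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. *NeurIPS*, 2019.

[4] O. Montasser, S. Hanneke and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

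[5] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[6] S. Bubeck, Y. T. Lee, E. Price and I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.

[7] A. Degwekar, P. Nakkiran and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. *COLT*, 2019.

[8] I. Diakonikolas, D. M. Kane and P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. *NeurIPS*, 2020.

[9] F. Salehi and B. Hassibi. Robustifying binary classification to adversarial perturbation. arXiv:2010.15391, 2020.

[10] P. K. Shivaswamy, C. Bhattacharyya and A. J. Smola. Second order cone programming approaches for handling missing and uncertain data. *JMLR*, 2006.

[11] G. Elsayed, D. Krishnan, H. Mobahi, K. Regan and S. Bengio. Large margin deep networks for classification. *NeurIPS*, 2018.

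[12] F. Tramèr. Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*, 2022.

[13] S. Garg, S. Jha, S. Mahloujifar and M. Mahmoody. Adversarially robust learning could leverage computational hardness. *ALT*, 2020.

[14] O. Montasser, S. Goel, I. Diakonikolas and N. Srebro. Efficiently learning adversarially robust halfspaces with noise. *ICML*, 2020.

[15] J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

[16] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 2005.

[17] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

[18] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.

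[19] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.

[20] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[21] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[22] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inf. Theory*, 1972.

[23] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[24] U. Feige and J. Kilian. Two-prover protocols: low error at affordable rates. *SIAM J. Comput.*, 2000.
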